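# A Short Proof of Identifiability for Functional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional factor models of brain connectivity split a covariance into a finite-rank analytic "global" part and a banded "local" part. Stanley, Lazar and Reimherr (2024) proved that, under a bound on the rank, this split is identifiable on almost every observation grid. Their proof analyzes minors and then imputes the band one entry at a time. We show that the theorem follows from inspecting a single entry of the covariance, and that this argument needs no bound on the rank. Estimation requires the stronger fact that the global covariance is the only low-rank completion of its off-band entries. We prove this too, under the original rank bound, by sliding a box around a torus. Consistency of the estimators follows. All proofs are self-contained.

## 1 Introduction

A functional magnetic resonance imaging (fMRI) scan records brain activity on a grid of voxels. Studies of *functional connectivity* look for dependence between voxels that lie far apart, and must separate it from the strong dependence between neighbors. Stanley, Lazar and Reimherr (2024) do so with a factor model in which a few smooth loading functions carry the long-range variation and an error with banded covariance carries the rest. Only the sum of the two covariances can be observed, so the method rests on a theorem saying that the sum determines its parts.

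For uncorrelated errors the question is classical. Anderson and Rubin (1956) recovered each diagonal entry of a rank-$K$ covariance from a vanishing minor of order $K+1$, and Chakraborty and Panaretos (2019) treat a functional version of this diagonal problem. Descary and Panaretos (2019) allowed a whole band of correlated errors on a one-dimensional domain, under the assumption that the loadings are analytic. Stanley et al. (2024) carried their result to any dimension, and the sequel of Stanley et al. (2025) relies on that extension.

The existing finite-resolution proof has three stages. It first shows that all minors of order $K$ are almost surely nonzero, using the Leibniz formula, the dimension theory of analytic zero sets, and repeated integration against eigenfunctions. It then matches the ranks of two competing decompositions. Finally it fills in the band through a sequence of minors with one unknown entry each. The existence of such a sequence is asserted in Stanley et al. (2024), but none is exhibited.

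Related tools appear in deterministic matrix completion. Király, Theran and Tomioka (2015) study completion through minors, while Bishop and Yu (2014) and Wang (2022) pass information between observed blocks whose overlaps have full rank. Our completion argument borrows this overlap principle.

In this paper, we simplify the theory in three ways. First, we prove the identifiability theorem from one covariance entry, with no minors, rank comparison or completion. Second, we prove uniqueness of the completion without imputing entries, by reading the indices cyclically so that one step applies at every position. Third, we deduce consistency from a gap in the objective function. We have not found the one-entry argument or the cyclic argument in earlier work.

Section 2 describes the model and the ideas of the proofs, Section 3 describes the estimator, and Section 4 discusses the scope of the results. Formal statements and proofs are in Supplement A.

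## 2 The Functional Factor Model and its Identification

### 2.1 Completely-Observed Data

The model writes a random function on $[0,1]^D$ as $X(s)=\sum_{k=1}^K l_k(s)f_k+\epsilon(s)$. The factors $f_k$ are standardized, mutually uncorrelated and independent of $\epsilon$. The covariance operator of $X$ is therefore a sum $\mathscr C=\mathscr G+\mathscr B$.

A *global covariance* $\mathscr G$ has finite rank $K$ and real analytic eigenfunctions. Taking the $l_k$ to be its scaled eigenfunctions, its kernel is
$$g(s,t)=l(s)^Tl(t),\qquad l=(l_1,\dots,l_K)^T,$$
where the $l_k$ are analytic and linearly independent. A *local covariance* $\mathscr B$ of bandwidth $(\delta_1,\dots,\delta_D)$, with each $\delta_d>0$, is a trace-class covariance whose kernel satisfies $b(s,t)=0$ whenever $|s_d-t_d|\ge\delta_d$ for some $d$.

Given two decompositions, we study the difference $h=g_1-g_2$ of the global kernels. Being analytic, it is either identically zero or almost nowhere zero. If the two sums agree, then $h$ vanishes off the band, which forces the first alternative (Theorem 1).

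### 2.2 Discretely-Observed Data

Cut the $d$th side of the cube into $M_d$ equal intervals. This gives $M=M_1\cdots M_D$ cells $I_m$, indexed by $m\in\prod_d\{1,\dots,M_d\}$. A *grid* is a choice of one point $s_m\in I_m$ from each cell, and "almost every grid" refers to Lebesgue measure on $\prod_m I_m$. Evaluating the kernels at pairs of grid points gives $\mathcal C=\mathcal G+\mathcal B$.

For bandwidths $\delta_d<1/2$, the identification condition of Stanley et al. (2024) is
$$K\le K^*=\prod_{d=1}^D a_d,\qquad a_d=\left\lfloor\left(\tfrac12-\delta_d\right)M_d-1\right\rfloor. \tag{1}$$
As in their proof, where the $a_d$ are side lengths of a subtensor, we understand (1) to include $a_d\ge1$. The remark after Theorem 2 covers the other cases.

The dichotomy for $h$ also settles this problem. If $h\equiv0$, the global parts agree on every grid. If not, the two models almost surely assign different covariances to a pair of opposite corners (Theorem 2).

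The exceptional grids in that argument depend on both models. Theorem 3 removes the dependence on the competitor, which may then be any matrix $\theta$ of rank at most $K$ that matches $\mathcal G$ off the band. Its proof is a discrete form of analytic continuation. Each column of $\theta-\mathcal G$ is locally a linear combination of the loadings, so if it vanishes on one box of indices, it vanishes on the next.

## 3 Estimation

Let $\hat{\mathcal C}_n$ be the empirical covariance of $n$ independent copies of $X$ observed on the grid. Let $\mathcal A(i,j)$ equal one when $|i_d-j_d|>\lceil M_d/4\rceil$ for all $d$, and zero otherwise. With $\circ$ the entrywise product, put
$$\rho(\theta)=M^{-2}\|\mathcal A\circ(\mathcal C-\theta)\|_F^2,\qquad S(\theta)=\rho(\theta)+\tau\operatorname{rank}\theta.$$
Define $\rho_n$ in the same way from $\hat{\mathcal C}_n$, and set
$$S_n(\theta)=\rho_n(\theta)+\tau\operatorname{rank}\theta+\alpha_n\mathscr P(\theta),$$
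where $\mathscr P\ge0$ is a roughness penalty and $0\le\alpha_n\to0$.

The search space $\Theta_n$ consists of the nonnegative definite matrices with trace at most $\operatorname{tr}\hat{\mathcal C}_n$ and roughness below a fixed bound. The estimator of Stanley et al. (2024) is any $\hat{\mathcal G}_n\in\Theta_n$ with $S_n(\hat{\mathcal G}_n)\le\inf_{\Theta_n}S_n+o_P(1)$. Its rank estimates $K$, and its scaled eigenvectors estimate the loadings. They assume that $\mathcal G$ lies in the search space. Under that assumption, Theorem 4 derives consistency from Theorem 3.

## 4 Discussion

The two finite-resolution arguments show what condition (1) is for. Telling two given analytic models apart requires no bound on their ranks. Singling out $\mathcal G$ among all matrices of rank at most $K$ does require one: when $K\ge M$, the diagonal can be changed at will.

Like the original results, ours hold on almost every grid, and so do not certify a particular one such as the evenly spaced grid. However, the proof of Theorem 3 uses only that $M$ explicit blocks of the loading matrix have rank $K$. Its conclusion holds on any grid, and for any loadings, with that property.

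---

# Supplement A

## A.1 Notation and Definitions

We regard a covariance tensor as an $M\times M$ matrix whose rows and columns are labeled by multi-indices. Its rank is the rank of this matrix, as in Stanley et al. (2024). We write $\theta[R,J]$ for the submatrix with rows $R$ and columns $J$, $L[R]$ for the rows $R$ of $L$, and $e_d$ for the $d$th unit multi-index.

A function on a closed cube is called *analytic* if it is continuous there and real analytic in the interior. This includes every function that is real analytic on a neighborhood of the cube. Sums and products of analytic functions are analytic, so every global kernel is analytic on $[0,1]^{2D}$.

## A.2 Theoretical Support

The only fact we need about analytic functions is classical (see, e.g., Mityagin, 2020). We include the usual proof.

**Lemma 1.** *If $f$ is analytic on $[0,1]^N$ and not identically zero, then $f\ne0$ almost everywhere.*

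*Proof.* By continuity, $f$ is nonzero at some interior point. For $N=1$, the zeros in $(0,1)$ are then isolated, hence countable. For $N>1$, write that point as $(x_0,y_0)$ with $y_0\in(0,1)$. By induction, $f(x,y_0)\neq0$ for almost every interior $x$. For each such $x$, the case $N=1$ gives $f(x,y)\ne0$ for almost every $y$. Apply Fubini's theorem. ∎

### A.2.1 Identifiability in the Completely-Observed Paradigm

The first result is Theorem 3.1 in the supplement of Stanley et al. (2024). The proof is a condensed form of the continuation argument used there and by Descary and Panaretos (2019).

**Theorem 1 (Identifiability).** *Let $\mathscr G_1,\mathscr G_2$ be global covariances, and let $\mathscr B_1,\mathscr B_2$ be local covariances with all bandwidth components below $1$. Then $\mathscr G_1+\mathscr B_1=\mathscr G_2+\mathscr B_2$ if and only if $\mathscr G_1=\mathscr G_2$ and $\mathscr B_1=\mathscr B_2$.*

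*Proof.* If the sums agree, then $g_1-g_2$ vanishes almost everywhere outside the two bands, which is a set of positive measure. By Lemma 1, $g_1=g_2$, and subtracting gives $\mathscr B_1=\mathscr B_2$. The converse is immediate. ∎

### A.2.2 Identifiability in the Discretely-Observed Paradigm

We now prove the main theorem. Case (a) is Theorem 3.4 in the supplement of Stanley et al. (2024).

**Theorem 2 (Identifiability at Finite Resolution).** *Let $\mathscr G_1,\mathscr G_2$ be global covariances of ranks $K_1\ge K_2$. Let $\mathscr B_1,\mathscr B_2$ be local covariances with continuous kernels, and let $\delta_d$ be the larger of their bandwidths in coordinate $d$. Suppose that either*

*(a) every $\delta_d<1/2$ and $K_1$ satisfies (1), or, more generally,*

*(b) $(1-\delta_d)M_d\ge2$ for some $d$.*

*Then, for almost every grid,*
$$\mathcal G_1+\mathcal B_1=\mathcal G_2+\mathcal B_2\quad\Longleftrightarrow\quad\mathcal G_1=\mathcal G_2\ \text{ and }\ \mathcal B_1=\mathcal B_2.$$

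*Proof.* Since $a_d\ge1$ gives $(\frac12-\delta_d)M_d\ge2$, case (a) implies case (b). Put $h=g_1-g_2$. If $h\equiv0$, then $\mathcal G_1=\mathcal G_2$ and the equivalence holds on every grid.

Otherwise, consider the opposite corners $p=(1,\dots,1)$ and $q=(M_1,\dots,M_D)$. In the coordinate $d$ given by (b), the points $s_p$ and $s_q$ are at least $1-2/M_d\ge\delta_d$ apart. Both local kernels therefore vanish at $(s_p,s_q)$, and
$$(\mathcal G_1+\mathcal B_1)(p,q)-(\mathcal G_2+\mathcal B_2)(p,q)=h(s_p,s_q).$$
The pair $(s_p,s_q)$ ranges freely over $I_p\times I_q$, so by Lemma 1 this number is nonzero for almost every grid. On such grids both sides of the equivalence are false. ∎

*Remark.* Nothing is lost by requiring $a_d\ge1$ in (1). The case $K_1=0$ is trivial, and (b) applies as soon as one $a_d$ is positive. Since $a_d\ge-1$, the only other way to have $1\le K_1\le\prod_d a_d$ is for every $a_d$ to equal $-1$. The conclusion can then fail. For example, take $D=2$ and $M_1=M_2=1$, with $g_1\equiv2$, $g_2\equiv1$, $b_1(s,t)=\prod_d(1-|s_d-t_d|/\delta_d)_+$ and $b_2=2b_1$.

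We turn to the stronger statement needed for estimation. Put $w_d=\lceil\delta_dM_d\rceil$ and
$$\Omega=\{(i,j):|i_d-j_d|>w_d\text{ for all }d\}.$$
For $(i,j)\in\Omega$, the points $s_i$ and $s_j$ are at least $w_d/M_d\ge\delta_d$ apart in every coordinate. Hence every local covariance of this bandwidth vanishes on $\Omega$.

**Theorem 3 (Unique Completion).** *Let $\mathscr G$ be a global covariance whose rank $K\ge1$ satisfies (1). For almost every grid, $\mathcal G$ has rank $K$, and every real matrix $\theta$ of rank at most $K$ that agrees with $\mathcal G$ on $\Omega$ equals $\mathcal G$.*

*Proof.* Read the $d$th coordinate of every index modulo $M_d$. For each index $u$, define a box, its enlargement and an opposite box by
$$R_u=u+\prod_d\{1,\dots,a_d\},\qquad R_u^+=u+\prod_d\{1,\dots,a_d+1\},\qquad J_u=R_{u+a+w+\mathbf 1},$$
where $a=(a_d)$, $w=(w_d)$ and $\mathbf 1=(1,\dots,1)$. For $i\in R_u^+$ and $j\in J_u$, the difference $j_d-i_d$ is congruent to an integer in $[w_d+1,\,w_d+2a_d]$. The definitions give $a_d+w_d<M_d/2$, so this integer lies strictly between $w_d$ and $M_d-w_d$. Hence $|i_d-j_d|>w_d$, that is,
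$$R_u^+\times J_u\subset\Omega. \tag{2}$$

Write $\mathcal G=LL^T$, where $L$ has rows $l(s_m)^T$. The vectors $l(s)$, $s\in[0,1]^D$, span $\mathbb R^K$ because the $l_k$ are linearly independent. Thus the analytic function $\det[l(x_1),\dots,l(x_K)]$ is not identically zero. By Lemma 1, for almost every grid any $K$ rows of $L$ are independent. Fix such a grid. Each box has $K^*\ge K$ elements, so every $L[R_u]$ has rank $K$, and so does $\mathcal G$.

By (2), $\theta[R_u,J_u]=L[R_u]L[J_u]^T$, which has rank $K$. Since $\operatorname{rank}\theta\le K$, the columns of $\theta$ indexed by $J_u$ span its column space. By (2) again, on the rows $R_u^+$ these columns coincide with columns of $LL^T$. Consequently, for each $u$, any column $v$ of $\theta-\mathcal G$ agrees on $R_u^+$ with $Lx$ for some $x\in\mathbb R^K$. If $v$ vanishes on $R_u$, then $L[R_u]x=0$, so $x=0$. As $R_u^+\supset R_{u+e_d}$, we obtain
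$$v=0\text{ on }R_u\quad\Longrightarrow\quad v=0\text{ on }R_{u+e_d}\text{ for every }d.$$

The index of the column $v$ lies in some $J_u$, and for that $u$, (2) shows that $v$ vanishes on $R_u$. Since indices wrap around, the steps $e_d$ lead from this box to every other. Hence $v=0$. ∎

Taking $\mathscr G=\mathscr G_1$ and $\theta=\mathcal G_2$ gives a second proof of Theorem 2(a). In this proof the exceptional set of grids depends only on $\mathscr G_1$ and the resolution.

### A.2.3 Estimation

The last result corresponds to Lemma 3.1 and Theorem 3.5 in the supplement of Stanley et al. (2024). We make explicit the unavoidable alignment of the estimated loadings.

**Theorem 4 (Recovery and Consistency).** *Suppose that every $\delta_d<1/4$ and that $1\le K\le\prod_d\lfloor M_d/4-1\rfloor$, with each factor positive. For almost every grid and all sufficiently small $\tau>0$, the following hold.*

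*(i) $\mathcal G$ is the unique matrix of least rank with $\rho(\theta)=0$, and the unique minimizer of $S$.*

*(ii) If $\mathbb P(\mathcal G\in\Theta_n)\to1$, then $\mathbb P(\operatorname{rank}\hat{\mathcal G}_n=K)\to1$ and $\hat{\mathcal G}_n\to\mathcal G$ in probability.*

*(iii) In that case, the matrix of scaled eigenvectors of $\hat{\mathcal G}_n$ converges in probability to that of $\mathcal G$, up to a $K\times K$ orthogonal transformation. If the nonzero eigenvalues of $\mathcal G$ are distinct, sign changes suffice.*

*Proof.* Apply Theorem 3 with $1/4$ in place of each $\delta_d$. Then $\Omega$ is the support of $\mathcal A$, and $\mathcal C=\mathcal G$ on $\Omega$. Hence $\mathcal G$ is the only zero of $\rho$ with rank at most $K$.

Fix $u$. The block $\mathcal G[R_u,J_u]$ lies in $\Omega$ and has rank $K$, so it is at positive distance from the closed set of blocks of smaller rank. Thus there is $\mu>0$ with $\rho(\theta)\ge\mu$ whenever $\operatorname{rank}\theta<K$. For $0<\tau<\mu/K$,
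$$\operatorname{rank}\theta\ne K\quad\Longrightarrow\quad S(\theta)\ge\min\{\mu,\tau(K+1)\}>\tau K=S(\mathcal G). \tag{3}$$
Together with the preceding paragraph, this proves (i).

By the law of large numbers, $\hat{\mathcal C}_n\to\mathcal C$ almost surely. The trace constraint therefore places $\hat{\mathcal G}_n$ in a fixed closed ball with probability tending to one, and $\rho_n\to\rho$ uniformly on that ball almost surely. It follows that
$$S(\hat{\mathcal G}_n)\le S_n(\hat{\mathcal G}_n)+o_P(1)\le S_n(\mathcal G)+o_P(1)=\tau K+o_P(1).$$
By (3), $\hat{\mathcal G}_n$ has rank $K$ with probability tending to one, and hence $\rho(\hat{\mathcal G}_n)=o_P(1)$. For $\varepsilon>0$, the matrices in the ball with rank at most $K$ and $\|\theta-\mathcal G\|_F\ge\varepsilon$ form a compact set. On it $\rho$ is continuous and positive, hence bounded away from zero. This proves (ii).

For (iii), suppose that $M\times K$ matrices $V_n$ satisfy $V_nV_n^T\to\mathcal G$, and that their columns are orthogonal and of nonincreasing length. The sequence is bounded. Every limit point $V$ has columns of the same kind and satisfies $VV^T=\mathcal G$, so it is a matrix of ordered scaled eigenvectors of $\mathcal G$. Such a matrix is unique up to orthogonal transformations within eigenspaces. Applying this along almost surely convergent subsequences in (ii) gives (iii). ∎

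## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5, 111–150.

Bishop, W. E. and Yu, B. M. (2014). Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems*, 27.

Chakraborty, A. and Panaretos, V. M. (2019). Testing for the rank of a covariance operator. arXiv:1901.02333.

Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *Annals of Statistics*, 47, 1–38. arXiv:1609.00834.

Király, F. J., Theran, L. and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 16, 1391–1436.

Mityagin, B. S. (2020). The zero set of a real analytic function. *Mathematical Notes*, 107, 529–530.

Stanley, K., Lazar, N. and Reimherr, M. (2024). Functional factor modeling of brain connectivity. arXiv:2409.13963.

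Stanley, K., Lazar, N. and Reimherr, M. (2025). Temporal functional factor analysis of brain connectivity. arXiv:2510.15580.

Wang, F. (2022). Uniqueness of low rank matrix completion and Schur complement. arXiv:2206.15018.
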